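\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Cclass}{\mathcal C_{N,V}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Resolution-Uniform Greedy Neural Learning\\
on Infinite-Dimensional Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

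\begin{abstract}
Bern\'a, Falc\'o and Mond\'ejar proved a risk bound for greedy neural regression on
infinite-dimensional inputs whose sampling term does not depend on the number of
observed coordinates. We give a short, self-contained proof. A normalized neuron is
a Lipschitz function of two bounded linear forms, one of which encodes the size of
its weights, and the centered squared loss of a network is an average over pairs of
neurons. One elementary contraction step therefore controls the whole loss class,
with no decomposition of the parameter space. The proof has explicit constants,
removes an iterated logarithm, and holds on a single event for all resolutions,
widths and budgets. It also covers Hilbert-valued responses with no further
complexity estimate.
\end{abstract}

\section{Introduction}

A network trained on curves, fields or other infinite-dimensional data sees $N$
coordinates of each input, uses $m$ neurons, and has $n$ examples at its disposal.
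Each restriction causes an error, and one would like to increase $N$ without having
to increase $n$.

The main theorem of Bern\'a, Falc\'o and Mond\'ejar \cite[Theorem~8.1]{bfm} shows
that this is possible. Suppose that the responses are bounded by $B$, the embedded
inputs by $K$, and the weighted variation of the regression function $f_\star$ by
$V$. Then, with probability at least $1-\delta$, the fully-corrective greedy
estimator satisfies
\begin{equation}\label{eq:source}
\begin{aligned}
\norm{\widehat f_{m,N}-f_\star}_{L^2(\mu)}^2
\le{}& V^2\eta_N(\mu)^2+\frac{16V^2}{m+3}
+C_1(B+V)V\,\frac{K+1+\sqrt{\log(2+\log n)}}{\sqrt n}\\
&+C_2(B+V)^2\sqrt{\frac{\log(2/\delta)}n},
\end{aligned}
\end{equation}
where $\eta_N(\mu)$ measures the unobserved coordinates and $C_1,C_2$ are universal.

The first two terms take a few lines each. The difficulty lies in the sampling term,
because the neurons $\rho(\ip\theta z)/(1+\norm\theta)$ have unbounded parameters and
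a normalization that varies with $\theta$. In \cite{bfm} the parameter space is cut
into dyadic shells. Contraction is applied on each shell, about $\log n$ shells are
joined by a sub-Gaussian maximal inequality, and the others are treated as a tail.
The estimate is then carried to the convex hull and, by a second contraction, to the
loss. Hilbert-valued responses need an additional argument with product classes.

Our proof treats the normalization as one more variable. Put
$s=1/(1+\norm\theta)$ and $t=\ip{s\theta}z$. For the activation
$\rho(t)=t_+/(1+t_+)$ of \cite{bfm},
\[
\frac{\rho(\ip\theta z)}{1+\norm\theta}=\frac{s\,t_+}{s+t_+}.
\]
The right side is $1$-Lipschitz \emph{jointly} in $(t,s)$, and the new parameters
$s\theta$ and $s$ lie in unit balls. After the square in the loss is expanded, all
that remains is one Lipschitz function of six bounded linear forms.

Several ingredients come from earlier work. The rescaled activations $s\rho(t/s)$
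appear in Vardi, Shamir and Srebro \cite{vss}, who enlarge this family to all
Lipschitz functions at a logarithmic cost, and in the variation spaces and complexity
bounds of Nakhleh and Nowak \cite{nn}. Li, Ma and Wu \cite{lmw} treat the weight
$1+\norm\theta_1$ in finite dimension with no logarithm in $n$, by first approximating
the activation with ReLU networks of controlled path norm. We use two partial
derivatives in place of such an approximation theorem. Reducing a quadratic risk over
an $\ell^1$ ball to pairs of features is the device of Greenshtein and Ritov
\cite{gr}. Our contraction lemma is an easy variant of Maurer's \cite{maurer}, whose
proof extends that of Meir and Zhang \cite{mz}, and we prove it in full. The
truncation and optimization steps are those of \cite{bfm}, the latter being the
classical Frank--Wolfe argument \cite{jaggi}, and we reprove them too. The only
results quoted are symmetrization and McDiarmid's inequality.

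The outcome is the following.
\begin{enumerate}[label=(\roman*)]
\item A proof of \eqref{eq:source} with a single contraction and without shells,
maximal inequality or tail estimate.
\item A slightly stronger statement: the iterated logarithm disappears, one can take
$C_1=96$ and $C_2=3$, and the good event does not depend on $N$, $m$ or $V$.
\item The Hilbert-valued theorem \cite[Theorem~10.4]{bfm}, by the same proof and with
the same constants.
\end{enumerate}

Section~\ref{sec:setting} fixes the model and rewrites its atoms.
Section~\ref{sec:deviation} contains the probabilistic argument and
Section~\ref{sec:greedy} the greedy estimate. They are combined in
Section~\ref{sec:main}, and Section~\ref{sec:hilbert} passes to Hilbert-valued
responses.

\section{Measurable setting and normalized atoms}\label{sec:setting}

The hypotheses and definitions are those of \cite{bfm}.

\begin{assumption}[Coordinates and data]\label{ass:data}
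The pairs $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ are i.i.d.\ in $\X\times\R$, the law of
$X$ is $\mu$, and $|Y|\le B$ almost surely. The map $H=(h_j)_{j\ge1}:\X\to\ell^2$ has
measurable coordinates with $|h_j|\le\alpha_j$ for some $\alpha\in\ell^2$.
\end{assumption}

Let $\Pcal=\ell^2\oplus\R$, and let $Q_N$ be the orthogonal projection of $\Pcal$
that keeps the first $N$ coordinates of $\ell^2$ and the summand $\R$. Set
\[
Z=(H,1),\qquad Z_N=Q_NZ,\qquad K=\sup_x\norm{Z(x)},\qquad
\eta_N(\mu)^2=\E\norm{Z(X)-Z_N(X)}^2 .
\]
Then $1\le K<\infty$. We write $f_\star(x)=\E[Y\mid X=x]$. For a function $g$ on
$\X\times\R$ we abbreviate $\E g=\E g(X,Y)$ and $\E_ng=n^{-1}\sum_ig(X_i,Y_i)$.

\begin{definition}[Atoms and prediction class]
Let $\rho(t)=t_+/(1+t_+)$, where $t_+=\max\{t,0\}$. For $\theta\in\Pcal$ put
\[
\psi_\theta(x)=\frac{\rho(\ip\theta{Z(x)})}{1+\norm\theta},
\qquad
\psi_{\theta,N}(x)=\frac{\rho(\ip\theta{Z_N(x)})}{1+\norm\theta}.
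\]
For $V>0$, the class $\Cclass$ consists of the functions
$u=\int\psi_{\theta,N}\,d\lambda(\theta)$, where $\lambda$ is a signed Borel measure
on $\Pcal$ with $|\lambda|(\Pcal)\le V$.
\end{definition}

Normalizing $|\lambda|$ to a probability measure $\pi$ (any $\pi$ will do if
$\lambda=0$), we can write every $u\in\Cclass$ as
\begin{equation}\label{eq:mixture}
u=V\int\psi_{\theta,N}\,v(\theta)\,d\pi(\theta),\qquad |v(\theta)|\le1 .
\end{equation}

\begin{lemma}[Joint Lipschitz bound]\label{lem:Phi}
For $t\in\R$ and $0<s\le1$ let
\[
\Phi(t,s):=s\,\rho(t/s)=\frac{s\,t_+}{s+t_+}.
\]
Then $0\le\Phi\le1$ and $|\Phi(t,s)-\Phi(t',s')|\le\max\{|t-t'|,|s-s'|\}$.
\end{lemma}

\begin{proof}
Clearly $0\le\Phi\le s$. On the convex set $\{t\ge0,\ s>0\}$, the partial derivatives
of $st/(s+t)$ are $s^2/(s+t)^2$ and $t^2/(s+t)^2$, which are nonnegative with sum at
most one. Finally, $t\mapsto t_+$ is $1$-Lipschitz.
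\end{proof}

Write $\phi_{p,s}(x):=\Phi(\ip p{Z(x)},s)$. Since $Q_N$ is an orthogonal projection,
\begin{equation}\label{eq:atom}
\psi_{\theta,N}=\phi_{p,s}
\qquad\text{with}\qquad
s=\frac1{1+\norm\theta}\in(0,1],\qquad p=s\,Q_N\theta,\qquad\norm p\le1 .
\end{equation}

\section{Uniform deviation without parameter shells}\label{sec:deviation}

Below, $\varepsilon_i$ and $\varepsilon_{ij}$ are independent uniform signs,
independent of the data. We use the following textbook inequality
\cite[Theorem~3.3]{mrt}. If $\mathcal G$ is a countable class of measurable functions
with values in $[-1,1]$ and $0<\delta<1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:standard}
\sup_{g\in\mathcal G}|\E g-\E_ng|
\le
2\,\E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\varepsilon_ig(X_i,Y_i)
+\sqrt{\frac{2\log(2/\delta)}n}.
\end{equation}
Indeed, symmetrization bounds the mean of each one-sided supremum by the first term.
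By McDiarmid's inequality, each exceeds its mean by more than $t$ with probability at
most $e^{-nt^2/2}$.

\begin{lemma}[Lipschitz functions of linear forms]\label{lem:contraction}
Let $T$ be a nonempty subset of the product of the unit balls of real Hilbert spaces
$E_1,\ldots,E_d$, and let $z_{ij}\in E_j$ satisfy $\norm{z_{ij}}\le K_j$ for
$i\le n$. If $F_1,\ldots,F_n:T\to\R$ satisfy
\[
|F_i(\omega)-F_i(\omega')|\le\max_{j\le d}|\ip{\omega_j-\omega_j'}{z_{ij}}|
\qquad(\omega,\omega'\in T),
\]
then $\E\sup_{\omega\in T}\sum_i\varepsilon_iF_i(\omega)\le(K_1+\cdots+K_d)\sqrt n$.
\end{lemma}

\begin{proof}
Let $G_i(\omega)=\sum_j\varepsilon_{ij}\ip{\omega_j}{z_{ij}}$. Jensen's inequality,
conditionally on one sign, gives $\E|\sum_j\varepsilon_{ij}a_j|\ge\max_j|a_j|$. Hence
$F_i(\omega)-F_i(\omega')\le\E|G_i(\omega)-G_i(\omega')|$, and for every bounded
$A:T\to\R$,
\[
\begin{aligned}
2\,\E\sup_T(A+\varepsilon_iF_i)
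&=\sup_{\omega,\omega'}\bigl\{A(\omega)+A(\omega')+F_i(\omega)-F_i(\omega')\bigr\}\\
&\le\E\sup_{\omega,\omega'}\bigl\{A(\omega)+A(\omega')+|G_i(\omega)-G_i(\omega')|\bigr\}
=2\,\E\sup_T(A+G_i).
\end{aligned}
\]
In the last step the absolute value is dropped by exchanging $\omega$ and $\omega'$,
and $-G_i$ has the law of $G_i$. Conditioning on the signs in the other summands, we
may thus replace $\varepsilon_iF_i$ by $G_i$ for $i=1,\ldots,n$ in turn. This gives
\[
\E\sup_T\sum_i\varepsilon_iF_i
\le\E\sup_T\sum_iG_i
\le\sum_j\E\Bigl\lVert\sum_i\varepsilon_{ij}z_{ij}\Bigr\rVert
\le\sum_j\Bigl(\sum_i\norm{z_{ij}}^2\Bigr)^{1/2}
\le\sqrt n\sum_jK_j .\qedhere
\]
\end{proof}

Define the centered loss and the deviation level by
\[
\ell_u(x,y):=u(x)^2-2yu(x),
\qquad
\beta_n(\delta):=\frac{16(K+2)+\sqrt{2\log(2/\delta)}}{\sqrt n}.
\]

\begin{proposition}[One event for all resolutions and budgets]\label{prop:deviation}
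For $0<\delta<1$ there is an event of probability at least $1-\delta$ on which
\[
|\E\ell_u-\E_n\ell_u|\le V(V+2B)\,\beta_n(\delta)
\qquad\text{for all }N\ge1,\ V>0,\ u\in\Cclass .
\]
\end{proposition}

\begin{proof}
Let $T$ be the set of $\omega=(p,s,p',s',\tau,e)$ with $p,p'$ in the unit ball of
$\Pcal$, $s,s'\in(0,1]$ and $|\tau|+|e|\le1$. For $|y|\le B$ put
\[
\kappa_\omega(x,y):=\phi_{p,s}(x)\,\bigl(\tau\,\phi_{p',s'}(x)+e\,y/B\bigr),
\]
reading $y/B$ as $0$ if $B=0$. Both factors lie in $[-1,1]$. So when $\omega$ varies,
$\kappa_\omega(x,y)$ changes by at most the sum of the absolute changes in
$\phi_{p,s}(x)$, $\phi_{p',s'}(x)$, $\tau$ and $ey/B$. By Lemma~\ref{lem:Phi}, the
functions $F_i(\omega)=\kappa_\omega(X_i,Y_i)/4$ therefore satisfy the hypothesis of
Lemma~\ref{lem:contraction} with
\[
(z_{i1},\ldots,z_{i6})=\bigl(Z(X_i),\,1,\,Z(X_i),\,1,\,1,\,Y_i/B\bigr),
\qquad K_1+\cdots+K_6=2K+4 .
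\]
Thus $\E\sup_\omega n^{-1}\sum_i\varepsilon_i\kappa_\omega(X_i,Y_i)\le8(K+2)/\sqrt n$.
As $T$ is separable and $\kappa_\omega$ is bounded and continuous in $\omega$, suprema
over $T$ may be taken over a fixed countable dense subset. By \eqref{eq:standard},
with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\sup_{\omega\in T}|\E\kappa_\omega-\E_n\kappa_\omega|\le\beta_n(\delta).
\end{equation}

Now take $u$ as in \eqref{eq:mixture}. Expanding $\ell_u=u\,(u-2y)$ gives
\begin{equation}\label{eq:pairs}
\ell_u(x,y)=V(V+2B)\iint
\psi_{\theta,N}(x)\bigl(\tau\,\psi_{\theta',N}(x)+e\,y/B\bigr)\,d\pi(\theta)\,d\pi(\theta'),
\end{equation}
where
\[
\tau=\frac{V\,v(\theta)v(\theta')}{V+2B},\qquad
e=-\frac{2B\,v(\theta)}{V+2B},\qquad |\tau|+|e|\le1 .
\]
By \eqref{eq:atom}, for each pair $(\theta,\theta')$ the integrand is $\kappa_\omega$
for some $\omega\in T$. Fubini's theorem and \eqref{eq:event} finish the proof.
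\end{proof}

\section{Fully-corrective greedy optimization}\label{sec:greedy}

Let $\ip\cdot\cdot_n$ and $\norm\cdot_n$ be the inner product and norm given by
averaging over the sample, and let $R_n(u)=\norm{Y-u}_n^2$. The algorithm of
\cite{bfm} starts at $u_0=0$. At step $k$ its exact oracle selects
\begin{equation}\label{eq:oracle}
\theta_k\in\operatorname*{arg\,max}_{\theta\in\Pcal}
|\ip{Y-u_{k-1}}{\psi_{\theta,N}}_n|,
\end{equation}
and $u_k$ minimizes $R_n$ over the sums $\sum_{j\le k}a_j\psi_{\theta_j,N}$ with
$\sum_j|a_j|\le V$. The estimator is $\widehat f_{m,N}=u_m\in\Cclass$. Replacing
$\theta$ by $Q_N\theta$ cannot decrease the objective in \eqref{eq:oracle}, so the
search may be confined to $\R^{N+1}$. There the objective is continuous and vanishes
at infinity, so a maximizer exists.

\begin{lemma}[Frank--Wolfe estimate]\label{lem:fw}
For all $f\in\Cclass$ and $m\ge1$, we have $R_n(u_m)-R_n(f)\le16V^2/(m+3)$.
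\end{lemma}

\begin{proof}
Let $\Delta_k=R_n(u_k)-R_n(f)$ and $r=Y-u_k$. By \eqref{eq:mixture} and
\eqref{eq:oracle}, one of the functions $q=\pm V\psi_{\theta_{k+1},N}$ has
$\ip rq_n\ge\ip rf_n$. Hence $\Delta_k\le2\ip r{f-u_k}_n\le2\ip r{q-u_k}_n$. For
$0\le\gamma\le1$ the function $u_k+\gamma(q-u_k)$ is feasible at step $k+1$, and
$\norm{q-u_k}_n\le2V$. Therefore
\[
\Delta_{k+1}\le\Delta_k-2\gamma\ip r{q-u_k}_n+4V^2\gamma^2
\le(1-\gamma)\Delta_k+4V^2\gamma^2 .
\]
The choice $\gamma=1$ gives $\Delta_1\le4V^2$. Inductively, $\gamma=2/(k+3)$ gives
$\Delta_{k+1}\le16V^2(k+2)/(k+3)^2\le16V^2/(k+4)$.
\end{proof}

\section{End-to-end risk guarantee}\label{sec:main}

\begin{theorem}[Resolution-uniform greedy learning]\label{thm:main}
Let Assumption~\ref{ass:data} hold and let $0<\delta<1$. Suppose that, for some
$V>0$ and some finite signed Borel measure $\nu$ on $\Pcal$,
\begin{equation}\label{eq:target}
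f_\star(x)=\int\rho(\ip\theta{Z(x)})\,d\nu(\theta)\quad\mu\text{-a.e.},
\qquad
\int(1+\norm\theta)\,d|\nu|(\theta)\le V .
\end{equation}
Then, on an event of probability at least $1-\delta$ that does not depend on $V$, for
all $N,m\ge1$,
\begin{equation}\label{eq:main}
\boxed{
\norm{\widehat f_{m,N}-f_\star}_{L^2(\mu)}^2
\le V^2\eta_N(\mu)^2+\frac{16V^2}{m+3}
+2V(V+2B)\,\frac{16(K+2)+\sqrt{2\log(2/\delta)}}{\sqrt n}.
}
\end{equation}
\end{theorem}

\begin{proof}
The quantities $\norm{u-f_\star}_{L^2(\mu)}^2-\E\ell_u$ and $R_n(u)-\E_n\ell_u$ do not
depend on $u$. Apply Proposition~\ref{prop:deviation} to $u_m$ and to $f$, and use
Lemma~\ref{lem:fw}. On the event of that proposition, for every $f\in\Cclass$,
\begin{equation}\label{eq:comparison}
\norm{u_m-f_\star}_{L^2(\mu)}^2
\le\norm{f-f_\star}_{L^2(\mu)}^2+\frac{16V^2}{m+3}+2V(V+2B)\,\beta_n(\delta).
\end{equation}
With $d\lambda=(1+\norm\theta)\,d\nu$ we have $f_\star=\int\psi_\theta\,d\lambda$ and
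$|\lambda|(\Pcal)\le V$. Take $f=\int\psi_{\theta,N}\,d\lambda$. Since $\rho$ is
$1$-Lipschitz,
\begin{equation}\label{eq:truncation}
|\psi_\theta(x)-\psi_{\theta,N}(x)|
\le\frac{|\ip\theta{Z(x)-Z_N(x)}|}{1+\norm\theta}\le\norm{Z(x)-Z_N(x)},
\end{equation}
and so $\norm{f-f_\star}_{L^2(\mu)}\le V\eta_N(\mu)$.
\end{proof}

\begin{remark}[Recovering the original statement]\label{rem:constants}
We have $V(V+2B)\le2(B+V)V$ and $V(V+2B)\le(B+V)^2$. Also $K+2\le\frac32(K+1)$,
because $K\ge1$. Hence \eqref{eq:main} implies \eqref{eq:source} with $C_1=96$ and
$C_2=3$, even when the term $\sqrt{\log(2+\log n)}$ is deleted.
\end{remark}

\section{Hilbert-valued responses}\label{sec:hilbert}

Let $Y$ now take values in a separable real Hilbert space $\Y$, with $\norm Y\le B$
almost surely. The prediction class is given by \eqref{eq:mixture} with measurable
$v:\Pcal\to\Y$, $\norm{v(\theta)}\le1$. The oracle selects a pair $(\theta_k,v_k)$
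maximizing $\ip{Y-u_{k-1}}{\psi_{\theta,N}v}_n$ over $\theta\in\Pcal$ and
$\norm v\le1$. The correction minimizes $R_n$ over the sums
$\sum_{j\le k}a_j\psi_{\theta_j,N}v_j$ with $\sum_j|a_j|\le V$; it may also refit the
$v_j$ within the unit ball. In \cite[Theorem~10.4]{bfm} the target has weighted
variation norm at most $V$. That norm is an infimum, so the hypothesis says that for
every $V'>V$ there are a probability measure $\pi$ and a measurable $v$ with
\begin{equation}\label{eq:vector-target}
f_\star=V'\int\psi_\theta\,v(\theta)\,d\pi(\theta)\quad\mu\text{-a.e.},
\qquad\norm{v(\theta)}\le1 .
\end{equation}

\begin{theorem}[Hilbert-valued greedy learning]\label{thm:hilbert}
Under this hypothesis, the conclusion of Theorem~\ref{thm:main} holds with the norm of
$L^2(\mu;\Y)$ on the left of \eqref{eq:main}.
\end{theorem}

\begin{proof}
Use the loss $\ell_u(x,y)=\ip{u(x)}{u(x)-2y}$. In the proof of
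Proposition~\ref{prop:deviation}, let $e$ range over $\Y$ with $|\tau|+\norm e\le1$,
and read $ey$ and $v(\theta)v(\theta')$ as inner products. Lemma~\ref{lem:contraction}
applies with $E_6=\Y$ and $K_6=1$, and \eqref{eq:pairs} holds by bilinearity. The
proof of Lemma~\ref{lem:fw} applies with $q=V\psi_{\theta_{k+1},N}v_{k+1}$. This gives
\eqref{eq:comparison} in $L^2(\mu;\Y)$. Given \eqref{eq:vector-target}, take
$f=V\int\psi_{\theta,N}v(\theta)\,d\pi(\theta)$. By \eqref{eq:truncation},
$\norm{f-f_\star}_{L^2(\mu;\Y)}\le V\eta_N(\mu)+V'-V$. The event does not depend on
$f$, so we may let $V'\downarrow V$.
\end{proof}

By Remark~\ref{rem:constants}, this contains \cite[Theorem~10.4]{bfm}.

\section*{Discussion and Conclusion}

\paragraph{What has been simplified.}
Lemma~\ref{lem:Phi} replaces the shell decomposition, the maximal inequality and the
tail estimate of \cite[Lemmas~6.1 and~6.2]{bfm}. Identity \eqref{eq:pairs} replaces
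the separate passages to signed atoms, to their convex hull and to the loss, and also
the product-class bounds of \cite[Lemma~10.3]{bfm}. The only random supremum is over
$T$, so no supremum over measures has to be shown measurable. The first two terms of
the bound are obtained as in \cite{bfm}, and we claim no novelty for them. The
nonconvex search \eqref{eq:oracle} is still assumed to be solved exactly.

\paragraph{Role of the activation.}
Proposition~\ref{prop:deviation} uses $\rho$ only through the conclusions of
Lemma~\ref{lem:Phi} for $|t|\le K$. They also hold for the activation $t_+/K$, for
which $\Phi(t,s)=t_+/K$. So the proposition holds for ReLU, a case left aside in
\cite[Remark~7.3]{bfm}, with $KV$ in place of $V$ in the bound. On the other hand,
the shell argument covers bounded oscillating activations such as $\sin t$. Ours does
not, because $s\sin(t/s)$ is not jointly Lipschitz.

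\paragraph{Conclusion.}
Up to the factor $V(V+2B)$, every loss the algorithm can produce is an average of the
functions $\kappa_\omega$, and their definition involves none of $N$, $m$ and $V$.
This is why the sampling error is independent of the resolution. It also shows that
the resolution and the width may be chosen after seeing the data, at no cost in the
bound.

\end{document}
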